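# Sharp Asymptotics for Supervised Selection of Centers in Polyharmonic RBF Networks

Claude

*Autonomous unpublished manuscript*

We determine, as $M\to\infty$, the least-squares error of the best radial basis function network with $M$ free centers, and the location of these centers. The basis function is the fundamental solution of $L=(-\Delta)^{s/2}$ in $\mathbb R^n$, with $s>n/2$. The target is the potential of a compactly supported measure, or a suitably summable series of such potentials, with source density $g$. The input weight $\rho$ is bounded and continuous almost everywhere; unless $s$ is an even integer, it must also satisfy a polynomial lower bound on the whole space. We prove that $M^{2s/n}$ times the optimal squared error converges to
$$\theta\Big(\int(\rho g^2)^{n/(n+2s)}\Big)^{1+2s/n},$$
where $\theta>0$ depends only on $n$ and $s$. When this limit is positive, the optimal centers have a limiting density proportional to $(\rho g^2)^{n/(n+2s)}$. Any other limiting density multiplies the number of centers required by at least the exponential of a Rényi divergence, and this bound is sharp. For even $s>n$, we extend the result to regularized training on polynomially many noisy samples of a smooth target on a cube.

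## 1 Introduction

A generalized radial basis function (RBF) network with $M$ hidden units computes
$$y(x)=\sum_{i=1}^M w_i\,\phi(x-c_i),\qquad x\in\mathbb R^n,$$
where $\phi$ is a radial function, $w_i\in\mathbb R$ are the weights, and $c_i\in\mathbb R^n$ are the centers.

The centers can be chosen from the inputs alone, by random sampling or by K-means clustering (Moody & Darken, 1989). They can also be trained together with the weights (Poggio & Girosi, 1990), which can give better networks in experiments (Wettschereck & Dietterich, 1992) but leads to a nonconvex problem. Buzzi, Grippo, and Sciandrone (2001) decompose this problem into blocks and prove convergence to stationary points. Their motivation is that rules which ignore the targets may waste basis functions. They also suggest bringing clustering back into supervised training, to decide which centers to update.

This leaves three questions. What is the optimal value of the supervised problem? Where do its solutions put the centers? How many centers does an unsupervised rule waste?

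We answer them asymptotically, in every fixed dimension, for the polyharmonic kernels of Duchon (1977), under conditions 1 and 2 below on the inputs and the target. The family contains the thin-plate spline and the function $\|x\|$, which is the multiquadric with zero shape parameter. For example, take the thin-plate spline in the plane, a smooth target $f$, and a continuous input density $\rho$ on a closed disk. Unless $\rho\,\Delta^2f$ vanishes identically, the optimal squared error is asymptotic to
$$\theta\Big(\int\big(\rho\,|\Delta^2f|^2\big)^{1/5}\Big)^{5}M^{-4},\qquad 2.1<(2\pi)^8\theta<3.44,$$
and the optimal centers have density proportional to $(\rho|\Delta^2f|^2)^{1/5}$.

For $n=1$ and even $s$, these networks are splines with free knots, and laws of this type are classical (Barrow & Smith, 1978). In several variables, the closest result is that of DeVore and Ron (2010), who prove upper bounds on the order of approximation with free centers. Lin (2016) gives worst-case lower bounds over Sobolev classes on the sphere. Precise error analysis is available for centers on a lattice (Buhmann, 1990) and, in dual form, for lattice cubature (Sobolev & Vaskevich, 1997). To our knowledge, neither the existence of the limit nor the distribution of optimal centers was known for $n\ge2$.

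The form of our result, and the reduction to a problem on a cube, come from quantization theory (Zador, 1982; Graf & Luschgy, 2000). Buttazzo, Santambrogio, and Varchon (2006) prove a related limit for the placement of small supports under a membrane. Our problem has neither the nearest-neighbor structure of the first setting nor the maximum principle of the second. Every unit acts on the whole space, the weights are signed and unbounded, and centers may coalesce. We obtain the lower bound from test functions that vanish at all the centers, since these eliminate the weights and can be multiplied by cutoffs.

Section 2 formulates the problem. Section 3 states the limit laws and their consequences for unsupervised rules and for cubature. Section 4 gives a block construction that approaches the optimal error, together with bounds on $\theta$. Section 5 treats the regularized objective of Buzzi et al. on a finite training set, and section 6 discusses what remains open. The proofs are in appendixes A, B, and C.

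## 2 Problem Formulation and Basic Notation

Fix $n\ge1$ and a real number $s>n/2$, and put
$$\beta=s-n,\qquad r=s/n,\qquad \alpha=1+2r.$$
Let $\phi$ be a multiple of $\|x\|^\beta\log\|x\|$ if $\beta\in\{0,2,4,\dots\}$, and of $\|x\|^\beta$ otherwise. We choose the multiple so that $\hat\phi(\xi)=\|\xi\|^{-s}$ for $\xi\ne0$, where $\hat u(\xi)=\int u(x)e^{-i\xi\cdot x}dx$. The operator $L=(-\Delta)^{s/2}$ has symbol $\|\xi\|^s$.

The thin-plate spline corresponds to $n=2$, $s=4$, and the kernel $\|x\|$ to $s=n+1$. For $\beta\le0$ the units are unbounded but locally square integrable.

Given a weight $\rho\ge0$, set $\|v\|_\rho^2=\int v^2\rho\,dx$. For a target $f$ and a finite set $X\subset\mathbb R^n$, define
$$e(f,X)=\inf_w\Big\|f-\sum_{c\in X}w_c\,\phi(\cdot-c)\Big\|_\rho,\qquad E_M^*=\inf_{|X|\le M}e(f,X)^2 .$$
Thus $E_M^*$ is the optimal value of supervised training, with no restriction on centers or weights. We write $|X|$ for cardinality, $|Q|$ for the volume of a cube, and $\|\nu\|$ for the total variation of a measure.

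**Condition 1.** *The weight $\rho$ is bounded and continuous almost everywhere. If $s$ is not an even integer, then also $\rho(x)\ge\rho_0(1+\|x\|)^{-a}$ on $\mathbb R^n$, for some $\rho_0>0$ and $a<n+2s$.*

**Condition 2.** *Almost everywhere on $\{\rho>0\}$ we have $f=\sum_{j\ge0}\phi*\nu_j$, where $\nu_j$ is a finite signed measure carried by a cube $Q_j$, and*
$$\sum_{j\ge1}a_j^{1/(1+r)}<\infty,\qquad a_j=\|\nu_j\|\,|Q_j|^{r-1/2}+\|\phi*\nu_j\|_\rho .$$

Let $g_j$ be the density of the absolutely continuous part of $\nu_j$, and let $g=\sum_j g_j$. Put $\tau=2/\alpha$, so that $1/(1+r)<\tau<1$. Hölder's inequality gives $\int|g_j|^\tau\le a_j^\tau$. Hence the series converges almost everywhere and $\int|g|^\tau<\infty$.

Condition 2 holds for the potential of any finite measure with compact support. By lemma 1 of appendix A, it also holds, with $g=Lf$ almost everywhere, in the following cases.

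- The order $s$ is even, and $f$ is of class $C^s$ with compact support. If $\rho$ has compact support, a cutoff removes the restriction on the support of $f$.
- The same, except that $f$ has finitely many singular points $z$, near which its derivatives of order $k\le s$ are $O(\|x-z\|^{\gamma-k})$, with $\gamma>-n/2$. A dyadic partition of unity gives terms with $a_j=O(2^{-j(\gamma+n/2)})$ at each such point.
- The order $s$ is arbitrary, $f\in C_c^\infty$, and $\int(1+\|x\|)^{2\max(\beta,0)+1}\rho<\infty$. Restricting $Lf$ to dyadic shells gives geometrically decreasing $a_j$.

For a density $q\ge0$ of centers, define
$$I(q)=\int\rho\,g^2q^{-2r}dx,\qquad A=\int(\rho g^2)^{1/\alpha}dx,$$
with the convention $0\cdot\infty=0$. When $A>0$, let $q^*=(\rho g^2)^{1/\alpha}/A$.

Finally, a *pattern* $\Gamma$ consists of points $z_1,\dots,z_N\in[0,1)^n$, repeated periodically, and real weights with $\sum_i w_i=1$. Its *value* is
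$$\theta(\Gamma)=N^{2r}\sum_{m\in\mathbb Z^n\setminus\{0\}}\frac{|\hat w(m)|^2}{\|2\pi m\|^{2s}},\qquad \hat w(m)=\sum_{i=1}^N w_ie^{-2\pi \mathrm i\,m\cdot z_i}. \tag{2.1}$$
We denote by $\theta=\theta(n,s)$ the infimum of $\theta(\Gamma)$ over all $N$ and all patterns. Proposition 5 shows that $0<\theta<\infty$.

## 3 Optimal Error and Distribution of the Centers

Our main result is the following proposition, proved in appendix B.

**Proposition 1.** *Suppose that conditions 1 and 2 hold. Then:*

i. *We have $\lim_{M\to\infty}M^{2r}E_M^*=\theta A^\alpha$.*

*Suppose also that $A>0$, and let $y_M$ be networks with $M$ units such that $\|f-y_M\|_\rho^2/E_M^*\to1$. Then:*

ii. *The measures $M^{-1}\sum_i\delta_{c_i}$ formed with the centers of $y_M$ converge weakly to $q^*dx$.*

iii. *The error distributions $(f-y_M)^2\rho\,dx/\|f-y_M\|_\rho^2$ also converge weakly to $q^*dx$.*

Assertions ii and iii say that, in the limit, each region receives the same share of the centers as of the squared error. Supervised centers therefore follow the distribution of their own squared residual.

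Proposition 1 follows from a statement that applies to any rule for choosing the centers. Vague convergence means convergence against continuous functions with compact support.

**Proposition 2.** *Suppose that conditions 1 and 2 hold. Then:*

i. *Let $|X_M|\le M$, and suppose that $M^{-1}\sum_{c\in X_M}\delta_c$ converges vaguely, along a sequence of values of $M$, to a measure whose absolutely continuous part has density $q$. Along this sequence,*
$$\liminf M^{2r}e(f,X_M)^2\ge\theta I(q).$$

ii. *For every probability density $q$, there are sets with $|X_M|\le M$ such that $M^{-1}\sum_{c\in X_M}\delta_c\to q\,dx$ weakly and $M^{2r}e(f,X_M)^2\to\theta I(q)$.*

**Remark 1 (the cost of unsupervised selection).** Let $A>0$. Since $\rho g^2=(Aq^*)^\alpha$, we have $I(q)=A^\alpha R(q)^{2r}$, where
$$R(q)=\Big(\int (q^*)^\alpha q^{1-\alpha}dx\Big)^{1/(\alpha-1)}.$$
For a probability density $q$, the number $\log R(q)$ is the Rényi divergence of order $\alpha$ of $q^*$ from $q$.

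Suppose that a rule produces $M$ centers with limiting density $q$, and that the weights are then chosen optimally. By propositions 1 and 2, for every $0<b<R(q)$ and all large $M$, some supervised network with $\lfloor M/b\rfloor$ centers has smaller error. By proposition 2(ii), $R(q)$ is the largest factor that holds for all rules with this density.

When $\rho$ is a probability density, random selection among the inputs has $q=\rho$ almost surely. Optimal K-means centers have $q$ proportional to $\rho^{n/(n+2)}$, provided that $\rho$ has a moment of order greater than two (Graf & Luschgy, 2000, section 7).

The cost can be infinite. Take the thin-plate spline, uniform inputs on the unit disk, and $f(x)=\|x\|$. On the disk, $g=\|x\|^{-3}$ and $q^*$ is proportional to $\|x\|^{-6/5}$. Both unsupervised rules give the uniform density, for which $R(q)=\infty$.

**Remark 2 (optimal cubature).** Let $\Omega$ be a bounded measurable set, and consider the smallest worst-case error of a cubature formula with $M$ free nodes:
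$$e_M(\Omega)=\inf_{w,c}\ \sup_{\|Lu\|_2\le1}\Big|\int_\Omega u-\sum_{i=1}^Mw_iu(c_i)\Big|,$$
where $u$ ranges over Schwartz functions. Then, for every $s>n/2$,
$$\lim_{M\to\infty}M^{s/n}e_M(\Omega)=\sqrt\theta\,|\Omega|^{1/2+s/n}. \tag{3.1}$$

To see this, put $\nu=1_\Omega dx-\sum w_i\delta_{c_i}$. By Plancherel's theorem, the supremum is the $L^2$ norm of the function with transform $\hat\nu\|\xi\|^{-s}$, and is infinite if there is no such function. It is finite exactly when $\nu$ annihilates the polynomials of degree at most $s-n/2$. In that case Taylor's formula gives $\phi*\nu\in L^2$. Conversely, if $\phi*\nu\in L^2$, its transform is $\hat\nu\|\xi\|^{-s}$. So the supremum equals $\|\phi*\nu\|_2$, and proposition 1 applies with $\rho=1$ and $f=\phi*1_\Omega$.

Equation 3.1 is the free-node counterpart of Sobolev's formula for lattice rules. It shows that the asymptotic constant exists and depends on the domain only through its volume. Novak (2020) discusses questions of this kind.

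The lower bound on $\rho$ in condition 1 cannot simply be dropped.

**Proposition 3.** *Suppose that $s$ is not an even integer and that $\rho$ is bounded with compact support. Then $M^{2r}E_M^*\to0$ for every $f\in C^\infty(\mathbb R^n)$.*

Thus, for the kernel $\|x\|$ and bounded inputs, the law of proposition 1 holds in odd dimensions and fails in even dimensions. The proof, in appendix C, uses centers outside the support of $\rho$. The density phenomenon behind it is the one found for $0<s<2$ by Dipierro, Savin, and Valdinoci (2017).

## 4 A Block Decomposition Algorithm

The upper bounds come from splitting the centers into blocks, one for each cube of a partition, and filling every block with a scaled copy of the same pattern. Put $J=\lfloor s\rfloor+1$. Fix a finite set $Z$ on which no nonzero polynomial of degree less than $J$ vanishes.

**Algorithm 1**

**Data.** A pattern $\Gamma$ with $N$ points; finitely many disjoint cubes $Q$; smooth functions $h_Q$ with compact support in the interior of $Q$; and numbers $q_Q>0$, $\eta>0$ such that $\sum_Qq_Q|Q|+\eta<1$.

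**Step 1.** For each $Q$, set $b_Q=(N/(Mq_Q))^{1/n}$. Take as centers the points $b_Q(j+z_i)$, with $j\in\mathbb Z^n$, that lie in $Q$. Add the points of $Z$.

**Step 2.** Choose at most $\eta M$ further centers for the remainder $f-\phi*\sum_Qh_Q$, using the dyadic subdivision of appendix A.

**Step 3.** Compute all the weights by linear least squares.

For large $M$, the algorithm uses at most $M$ centers.

**Proposition 4.** *Suppose that $\rho$ is bounded and condition 2 holds. Let $\Gamma$ be a pattern, let $q$ be a probability density with $I(q)<\infty$, and let $\delta>0$. The remaining data can be chosen, independently of $M$, so that the sets $X_M$ produced by algorithm 1 satisfy:*

i. *$\limsup M^{2r}e(f,X_M)^2\le\theta(\Gamma)I(q)+\delta$.*

ii. *For large $M$, the measure $M^{-1}\sum_{c\in X_M}\delta_c$ is within $\delta$ of $q\,dx$ in the bounded Lipschitz metric.*

The proof is in appendix B. Under the assumptions of proposition 1, with $A>0$, take $q=q^*$ and a nearly optimal pattern. The algorithm then comes asymptotically within any prescribed factor greater than one of the global optimum. The only nonconvex optimization it needs is the minimization of expression 2.1, which involves neither the target nor the inputs.

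We do not know the exact value of $\theta$ for $n\ge2$, but it can be bounded explicitly. Let $V_n$ be the volume of the unit ball. Let $V_n\lambda(t)$ be the volume of the intersection of two unit balls whose centers are at distance $2t$, and put $\kappa=\max_{0\le t\le1}t^{2s}\lambda(t)$.

**Proposition 5.** *For every lattice $\Lambda$ of covolume one, with dual lattice $\Lambda^*$,*
$$\frac{V_n^{2r}\,(2r-1)^{2r-1}}{(2r)^{2r}\,(4\pi)^{2s}\,\kappa}\ \le\ \theta\ \le\sum_{k\in\Lambda^*\setminus\{0\}}\|2\pi k\|^{-2s}.$$
*In particular, $2.1<(2\pi)^8\,\theta(2,4)<3.44$.*

The proof is in appendix C. The number $3.44$ comes from the hexagonal lattice, and $(3.44/2.1)^{1/4}<1.14$. For the planar thin-plate spline, nearly hexagonal blocks therefore need asymptotically at most 14% more centers than a globally optimal network with the same error.

## 5 Finite Training Sets

We now consider the objective function of Buzzi et al. (2001),
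$$E(w,c)=\sum_{p=1}^P\big(y(x^p)-t^p\big)^2+\epsilon\big(\|w\|^2+\|c\|^2\big), \tag{5.1}$$
with a fixed $\epsilon>0$.

**Proposition 6.** *Let $s>n$ be an even integer. Let $\rho$ be a probability density that is continuous and positive on a closed cube $\Omega$ and zero outside it, and let $f$ be of class $C^s$ near $\Omega$. Suppose that the inputs $x^p$ are independent with density $\rho$, and that $t^p=f(x^p)+\zeta^p$, where the $\zeta^p$ are independent centered Gaussian variables with a fixed variance, independent of the inputs.*

*Let $M\to\infty$ with $P\ge M^b$, where $b>\max\{\alpha,n/(2\beta)\}$ is fixed, and let $y_M$ be the network given by any global minimizer of function 5.1. Then, in probability:*

i. *$M^{2r}\|f-y_M\|_\rho^2\to\theta A^\alpha$.*

ii. *If $A>0$, the empirical measure of the centers converges weakly to $q^*dx$.*

The proof is in appendix C.

**Remark 3.** For odd $n$, the same conclusions hold, with $s=n+1$, for the multiquadric $(\|x\|^2+\sigma)^{1/2}$, provided that $\sigma MP\to0$. This kernel differs from $\|x\|$ by at most $\sqrt\sigma$. The network output therefore changes by at most $\sqrt{\sigma M}\,\|w\|=o(P^{-1/2})\|w\|$, which is absorbed in estimate C.1. Constant factors in the normalization of $\phi$ do not affect that proof.

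## 6 Conclusion

For polyharmonic networks under conditions 1 and 2, supervised selection of centers separates asymptotically into two problems. The first is the choice of a density, which has an explicit solution in terms of the target and the inputs. The second is the choice of a local pattern, which depends only on $n$ and $s$. A rule that solves the first problem incorrectly loses the factor $R(q)$, however well it solves the second.

Three points remain open. We do not know whether a lattice attains $\theta$ when $n\ge2$. Our results do not cover Gaussians or multiquadrics with a fixed positive shape parameter. Finally, proposition 2(i) applies to the output of any training method, but we have not shown that the stationary points reached by local descent attain the optimal constant.

## Appendix A

This appendix uses only the boundedness of $\rho$. Cubes are half-open, and $C$ denotes constants that may change from line to line. We call a measure *balanced* if it is finite, has compact support, and annihilates the polynomials of degree less than $J$.

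We shall use the following consequence of the Cauchy-Schwarz inequality. If $G$ is rapidly decreasing and the points $\omega_m$ are at mutual distance at least one, then
$$\Big\|\sum_m d_m\,G(\cdot-\omega_m)\Big\|_2^2\le C_G\sum_m|d_m|^2. \tag{A.1}$$

**Lemma 1.**

i. *If $\nu$ is balanced and supported in the closure of a cube $Q$, then $\phi*\nu$ belongs to $L^2$, has transform $\hat\nu\|\xi\|^{-s}$, and satisfies $\|\phi*\nu\|_2\le C\|\nu\|\,|Q|^{r-1/2}$.*

ii. *Let $u\in H^s(\mathbb R^n)$ have compact support. Outside this support, $|Lu(x)|\le C\|u\|_1\operatorname{dist}(x,\operatorname{supp}u)^{-n-s}$, and $Lu=0$ there if $s$ is even. Moreover, for every $c$,*
$$\int\phi(x-c)\,Lu(x)\,dx=u(c). \tag{A.2}$$

**Proof.** The function $\phi*\nu$ is locally square integrable, and is $O(\|x\|^{\beta-J})$ at infinity by Taylor's formula. Hence it belongs to $L^2$, and its transform is determined by its values away from the origin. If $Q$ has side $\ell$, then $|\hat\nu(\xi)|\le C\|\nu\|\min\{1,(\ell\|\xi\|)^J\}$. Plancherel's theorem gives assertion i.

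The convolution kernel of $L$ equals a multiple of $\|x\|^{-n-s}$ away from the origin, and the multiple is zero for even $s$. This gives the first part of assertion ii.

For equation A.2, choose a Schwartz function $\psi$ with $\hat\psi=1$ near the origin. Set $\psi_R=R^{-n}\psi(\cdot/R)$ and $u_R=u-u*\psi_R$. The transform of $u_R$ is smooth, has polynomially bounded derivatives, and vanishes near the origin. Therefore $\phi*Lu_R=u_R$, and both sides are continuous.

As $R\to\infty$, we have $u*\psi_R\to0$ uniformly, while $|L(u*\psi_R)(x)|\le C(R+\|x\|)^{-n-s}$. The integral of this bound against $|\phi(x-c)|$ is $O(R^{-n}\log R)$. Passing to the limit proves equation A.2. ∎

**Lemma 2.** *There are constants $K,C$, depending only on $n,s$, with the following property. Let $\nu$ be a finite signed measure carried by $k$ disjoint congruent cubes of total volume $V$. For every real $N\ge Kk$, there is a network $y$ with at most $N$ centers, all in the closures of these cubes, such that $\sum|w_i|\le\|\nu\|$ and*
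$$\|\phi*\nu-y\|_2\le C\|\nu\|\,V^{r-1/2}N^{-r}.$$

**Proof.** We use the subdivision of Birman and Solomyak (1967), followed by local matching of moments, as in DeVore and Ron (2010). Put $d=r-1/2>0$ and $t=C_1\|\nu\|V^dN^{-1-d}$. Starting from the given cubes, split a cube $Q$ into $2^n$ equal cubes whenever $|\nu|(Q)|Q|^d>t$.

The number of cubes of volume $v$ that are split is at most $\min\{V/v,\ \|\nu\|v^d/t\}$. Thus the process stops. Summing over the dyadic values of $v$ shows that at most $CC_1^{-1/(1+d)}N$ cubes are split.

Let $D$ be the dimension of the polynomials of degree less than $J$, and let $K=2(D+2)$. For $C_1$ large, there are at most $N/(D+2)$ final cubes.

We treat these cubes in sequence. Let $v_0\in L^2$ be the sum of the errors committed on the preceding cubes. By lemma 1(i), there is a continuous real function $H$ such that
$$\langle\phi*\nu',v_0\rangle=\int H\,d\nu'$$
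for every balanced $\nu'$. To obtain $H$, write the inner product by Plancherel's theorem and, for $\|\xi\|\le1$, subtract from $e^{-i\xi\cdot z}$ its Taylor polynomial of degree $J-1$.

Let $\Psi$ be the vector formed by $H$ and the $D$ monomials. If $|\nu|(Q)>0$, then $|\nu|(Q)^{-1}\int_Q\Psi\,d\nu$ lies in the convex hull of $\pm\Psi(\overline Q)$. By Carathéodory's theorem, there is a measure with at most $D+2$ atoms in $\overline Q$, of total variation at most $|\nu|(Q)$, that gives $\Psi$ the same integral as $\nu|_Q$.

The difference of the two measures is balanced. Its potential is orthogonal to $v_0$ and has norm at most $Ct$. The squared errors therefore add, and their sum is at most
$$CNt^2=C\|\nu\|^2V^{2d}N^{-2r}.\qquad∎$$

Define the *size* of a function by
$$\|f\|_*=\limsup_{N\to\infty}N^r\inf_{|X|\le N}e(f,X).$$
We have
$$e(f_1+f_2,X_1\cup X_2)\le e(f_1,X_1)+e(f_2,X_2), \tag{A.3}$$
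and hence $\|f_1+f_2\|_*\le2^r(\|f_1\|_*+\|f_2\|_*)$.

**Lemma 3.** *Under condition 2, for every $\delta>0$ there is $\tilde g\in C_c^\infty$ such that $\|f-\phi*\tilde g\|_*\le\delta$ and $\int|g-\tilde g|^\tau\le\delta$.*

**Proof.** Put $B=\sum_{j>j_0}a_j^{1/(1+r)}$. Given $N$, allow $N_j=Na_j^{1/(1+r)}/B$ centers for each nonzero term with $j>j_0$. If $N_j\ge K$, use lemma 2; otherwise approximate the term by zero. In both cases the error is at most $Ca_jN_j^{-r}$. Summation gives
$$\Big\|\sum_{j>j_0}\phi*\nu_j\Big\|_*\le CB^{1+r}. \tag{A.4}$$
Both this quantity and $\int|\sum_{j>j_0}g_j|^\tau$ tend to zero as $j_0\to\infty$.

Write $\sum_{j\le j_0}\nu_j=g'dx+\nu''$, with $\nu''$ singular. All but an arbitrarily small part of $|\nu''|$ lies on a compact null set. This set can be covered by finitely many congruent dyadic cubes of arbitrarily small total volume. Applying lemma 2 to the two parts gives $\|\phi*\nu''\|_*=0$.

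Finally, approximate $g'$ in $L^1$ by smooth functions $\tilde g$ supported in a fixed cube. Then $\|\phi*(g'-\tilde g)\|_*\to0$ by lemma 2, and $\int|g'-\tilde g|^\tau\to0$ by Hölder's inequality. ∎

## Appendix B

On periodic functions, $L$ acts through the Fourier series. For a pattern $\Gamma$, let $U$ be the $\mathbb Z^n$-periodic function with mean zero such that $LU=1-\sum_iw_i\delta_{z_i}$ on the torus. For $m\neq0$, its Fourier coefficients are $-\hat w(m)\|2\pi m\|^{-s}$. Thus
$$T:=\int_{[0,1)^n}U^2=N^{-2r}\theta(\Gamma).$$

**Lemma 4.** *Let $h\in C_c^\infty$. As $b\to0$, there are networks $y_b$ with bounded $\sum|w_i|$, whose centers belong to $Z$ or are points $b(j+z_i)$ in the support of $h$, such that*
$$\|\phi*h-y_b-b^sh\,U(\cdot/b)\|_2=O(b^{s+1}).$$

**Proof.** Let $\nu_b$ have mass $b^nw_ih(b(j+z_i))$ at each point $b(j+z_i)$. Put $\nu=h\,dx-\nu_b$ and $\omega_m=2\pi m/b$. Poisson summation gives
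$$\hat\nu(\xi)=-\sum_{m\ne0}\hat w(m)\,\hat h(\xi-\omega_m).$$
The transform of $b^shU(\cdot/b)$ is the same sum with the factors $\|\omega_m\|^{-s}$ inserted.

Call a quantity negligible if it is $O(b^k)$ for every $k$. On $\|\xi\|\le1/b$, both sums and their derivatives of order at most $J$ are uniformly negligible. In particular, the moments of $\nu$ of degree less than $J$ are negligible. Hence there is a measure $\nu_Z$ on $Z$, of negligible total variation, such that $\nu-\nu_Z$ is balanced.

Set $y_b=\phi*(\nu_b+\nu_Z)$. By lemma 1, the transform of $\phi*h-y_b$ is $(\hat\nu-\hat\nu_Z)\|\xi\|^{-s}$. Its part on $\|\xi\|\le1/b$ is negligible in $L^2$, because the first factor vanishes to order $J$ at the origin. The contribution of $\nu_Z$ on the remaining region is also negligible.

For $\|\xi\|>1/b\ge1$ and $m\ne0$, we have
$$\big|\|\xi\|^{-s}-\|\omega_m\|^{-s}\big|\le C\|\omega_m\|^{-s-1}(1+\|\xi-\omega_m\|)^{s+1}.$$
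This follows from the mean value theorem when $\|\xi-\omega_m\|\le\|\omega_m\|/2$, and is immediate otherwise. By equation A.1, the remaining squared error is at most $C\sum_{m\ne0}\|\omega_m\|^{-2s-2}=O(b^{2s+2})$. ∎

**Proof of Proposition 4.** Fix a small $\eta>0$. By lemma 3, choose $\tilde g$ such that
$$\|f-\phi*\tilde g\|_*\le\eta^{r+1},\qquad D:=\int|g-\tilde g|^\tau\le\eta^{(r+1)\tau}.$$
Take a cube $Q'$ that contains the support of $\tilde g$ and satisfies $\int_{Q'}q>1-\eta$. On $Q'$ put
$$q'=q+\eta|g-\tilde g|^\tau/D+\eta/|Q'|,$$
omitting the middle term if $D=0$. Since $2-2r\tau=\tau$, Minkowski's inequality gives
$$\Big(\int_{Q'}\rho\tilde g^2(q')^{-2r}\Big)^{1/2}\le I(q)^{1/2}+C\eta^{-r}D^{1/\tau}\le I(q)^{1/2}+C\eta .$$

Divide $Q'$ into congruent cubes $Q$ of diameter less than $\eta$, and let $q_Q$ be $1-4\eta$ times the mean of $q'$ on $Q$. Then $\sum q_Q|Q|+\eta<1$. As the cubes shrink, these means converge to $q'$ almost everywhere and remain bounded away from zero. For sufficiently small cubes, dominated convergence yields
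$$\sum_Qq_Q^{-2r}\int_Q\rho\tilde g^2\le(1-4\eta)^{-2r}\big[(I(q)^{1/2}+C\eta)^2+\eta\big]. \tag{B.1}$$

Set $h_Q=\chi_Q\tilde g$, with smooth cutoffs $0\le\chi_Q\le1$ supported inside $Q$. By lemma 2, the cutoffs can be chosen so that $\|\phi*(\tilde g-\sum h_Q)\|_*\le\eta^{r+1}$. The remainder in step 2 then has size at most $C\eta^{r+1}$. For large $M$, the constructions of lemmas 2 and 3 approximate it with $\eta M$ centers and error at most $C\eta M^{-r}$.

By lemma 4, the centers of step 1 approximate $\phi*\sum h_Q$ with residual
$$\sum_Qb_Q^s\,h_Q\,U(\cdot/b_Q)+o(M^{-r})$$
in $L^2$. The terms of the sum have disjoint supports. The functions $U(\cdot/b)^2$ converge to their mean $T$ when tested against bounded functions with compact support. Hence $M^{2r}$ times the squared $\rho$-norm of this residual tends to
$$\theta(\Gamma)\sum_Qq_Q^{-2r}\int\rho h_Q^2 .$$
Equations A.3 and B.1 give assertion i when $\eta$ is small.

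The normalized counting measure of the centers of step 1 converges to $\sum q_Q1_Q\,dx$, which is within $C\eta$ of $q\,dx$ in the bounded Lipschitz metric. Step 2 adds mass at most $\eta$. This proves assertion ii. ∎

The next lemma supplies the test functions for the lower bound. We write $\langle v\rangle_Q$ for the mean of $v$ on $Q$.

**Lemma 5.** *Let $Q$ be a cube of side $\ell$, and let $Y\subset Q$ be a finite set containing the regular grid with spacing $\ell/k$. There is a $Q$-periodic function $u$ of class $H^s$, vanishing on $Y$, such that*
$$\langle(Lu)^2\rangle_Q=1,\qquad\langle u\rangle_Q\ge\sqrt\theta\,\big(|Q|/|Y|\big)^r,\qquad\langle u^2\rangle_Q\le C(\ell/k)^{2s},$$
*where $C$ depends only on $n,s$.*

**Proof.** By scaling, assume that $Q=[0,1)^n$. Among the patterns with point set $Y$, choose the weights that minimize $T$. The minimum is positive, since $LU\neq0$. Let $u_0$ be a periodic solution of $Lu_0=U$.

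Transferring weight between two points of $Y$ cannot decrease $T$. The corresponding first-order condition says that $u_0$ has the same value at the two points. After subtracting a constant, we may assume that $u_0=0$ on $Y$. Then
$$\int_Q u_0=\langle LU,u_0\rangle=\int_QU^2=T .$$
Since $T\ge\theta|Y|^{-2r}$, the function $u=u_0/\sqrt T$ has the first two properties.

Because $u$ vanishes on the grid, its Fourier coefficients satisfy $\sum_j\hat u(m+kj)=0$ for every $m$. For $m\in[-k/2,k/2)^n$, the Cauchy-Schwarz inequality and $2s>n$ give
$$|\hat u(m)|^2\le Ck^{-2s}\sum_{j\ne0}\|m+kj\|^{2s}|\hat u(m+kj)|^2 .$$
All other frequencies have norm at least $k/2$. Summing over the frequencies proves the third property. ∎

**Proof of Proposition 2.** We first prove assertion i for $f=\phi*g$ with $g\in C_c^\infty$. In this part we assume only that the normalized counting measures converge vaguely to a finite measure $\mu$, whose absolutely continuous part has density $q$.

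Fix $\eta>0$ and $0<\ell\le1$. Take a grid of cubes of side $\ell$, translated so that their boundaries are $\mu$-null. Retain the cubes $Q$ that meet the support of $g$ and have $\rho_Q:=\inf_Q\rho>0$. Let $g_Q$ be the value of $g$ at the midpoint of $Q$, and put
$$q_Q=\mu(Q)/|Q|+\eta .$$

Add to $X_M\cap Q$ a regular grid with $k=\lfloor(\eta M|Q|)^{1/n}\rfloor$ points per side. The resulting set has at most $(q_Q+o(1))M|Q|$ points. Lemma 5 gives periodic functions $u_Q$, depending on $M$ and vanishing on $X_M\cap Q$, with
$$\langle(Lu_Q)^2\rangle_Q=1,\quad \liminf M^r\langle u_Q\rangle_Q\ge\sqrt\theta\,q_Q^{-r},\quad\langle u_Q^2\rangle_Q\le C(\eta M)^{-2r}. \tag{B.2}$$

Choose smooth cutoffs $0\le\chi_Q\le1$, independent of $M$ and supported inside $Q$, with $\langle(1-\chi_Q)^2\rangle_Q\le\ell^2$. We claim that
$$\|L(\chi_Qu_Q)-\chi_QLu_Q\|_{L^2(\mathbb R^n)}\to0. \tag{B.3}$$
With $\omega_m=2\pi m/\ell$, the transform of this difference is
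$$\sum_m\hat u_Q(m)\big(\|\xi\|^s-\|\omega_m\|^s\big)\hat\chi_Q(\xi-\omega_m).$$
The factor in parentheses is bounded in absolute value by $C(1+\|\omega_m\|)^{s'}(1+\|\xi-\omega_m\|)^{s+1}$, where $s'=\max\{s-1,0\}<s$. By equation A.1, the norm in equation B.3 is at most a constant times the periodic $H^{s'}$ norm of $u_Q$. This tends to zero by interpolation, since $u_Q$ is bounded in $H^s$ and tends to zero in $L^2$.

Now define
$$v_M=\sum_Q\rho_Q\,g_Q\,q_Q^{-r}\chi_Qu_Q,\qquad S=\sum_Q|Q|\,\rho_Q\,g_Q^2\,q_Q^{-2r}.$$
The function $v_M$ belongs to $H^s$, has compact support, and vanishes on all of $X_M$. By equation A.2, every network $y$ with centers in $X_M$ satisfies
$$\int gv_M=\int(f-y)Lv_M\le\|f-y\|_\rho\Big(\int\frac{(Lv_M)^2}{\rho}\Big)^{1/2}, \tag{B.4}$$
where the last integrand is taken to be zero wherever $Lv_M=0$.

Equations B.2 and B.3 imply
$$\limsup\int(Lv_M)^2/\rho\le S. \tag{B.5}$$
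Indeed, for even $s$ the integral extends only over the retained cubes, where $\rho\ge\rho_Q$. For other $s$, the function $1/\rho$ is bounded on bounded sets, so equation B.3 controls the integral over any fixed ball. Outside a large ball, lemma 1 and condition 1 bound the integrand by $C\|v_M\|_1^2\|x\|^{a-2n-2s}$. The power is integrable there, and $\|v_M\|_1\to0$.

Since $\langle(g\chi_Q-g_Q)^2\rangle_Q\le C\ell^2$, equation B.2 also gives
$$\liminf M^r\int gv_M\ge\sqrt\theta\,S-C\ell\eta^{-2r}, \tag{B.6}$$
with $C$ independent of $\ell$.

Let $\ell\to0$. For almost every $x$, the cube containing $x$ satisfies $\rho_Q\to\rho(x)$, $g_Q\to g(x)$, and $q_Q\to q(x)+\eta$. By dominated convergence, $S\to I(q+\eta)$. Equations B.4 through B.6 therefore give
$$\liminf M^{2r}e(f,X_M)^2\ge\theta I(q+\eta).$$
Letting $\eta\to0$ proves assertion i for smooth $g$.

For general $f$, pass to a subsequence along which $M^re(f,X_M)$ tends to its lower limit $e_0$. For each $j$, apply lemma 3 with $\delta=2^{-j(1+r)}$ to obtain $\tilde g_j$. There are sets $Y_M$ with at most $2^{-j}M$ points such that
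$$\limsup M^re(f-\phi*\tilde g_j,Y_M)\le2^{-j}.$$

Along a further subsequence, the normalized counting measures of $X_M\cup Y_M$ converge vaguely. The absolutely continuous part of the limit has density at most $q+q_j$, where $q_j\ge0$ and $\int q_j\le2^{-j}$. The smooth case and equation A.3 yield
$$(e_0+2^{-j})^2\ge\theta\int\rho\,\tilde g_j^2\,(q+q_j)^{-2r}.$$
Our bounds are summable in $j$, so $\tilde g_j\to g$ and $q_j\to0$ almost everywhere. Fatou's lemma proves assertion i.

For assertion ii, suppose first that $I(q)<\infty$. Apply proposition 4 with $\delta\to0$ and $\theta(\Gamma)\to\theta$, and take a diagonal sequence. Assertion i turns the resulting upper limit into a limit. If $I(q)=\infty$, assertion i shows that any sets with limiting density $q$ will do. ∎

**Proof of Proposition 1.** If $\int q\le1$ and $I(q)<\infty$, Hölder's inequality gives
$$A=\int(\rho g^2q^{-2r})^{1/\alpha}q^{1-1/\alpha}\le I(q)^{1/\alpha}. \tag{B.7}$$
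When $A>0$, equality holds if and only if $q=q^*$ almost everywhere.

Every sequence of measures of mass at most one has a vaguely convergent subsequence. Hence proposition 2(i) gives $\liminf M^{2r}E_M^*\ge\theta A^\alpha$. Proposition 2(ii) gives the reverse inequality, with $q=q^*$ if $A>0$ and with any $q$ if $A=0$. This proves assertion i.

Now let $\mu$ be a vague limit point of the normalized counting measures of the distinct centers of $y_M$. By proposition 2(i), its absolutely continuous part gives equality in equation B.7, and so has density $q^*$. Since $\mu$ has mass at most one, $\mu=q^*dx$. No mass is lost, so the convergence is weak and repeated centers account for only $o(M)$ units. This proves assertion ii.

Finally, let $\psi$ be continuous and bounded between two positive constants. Conditions 1 and 2 hold for the weight $\psi\rho$, and proposition 2(i) gives
$$\liminf M^{2r}\int\psi\,(f-y_M)^2\rho\ge\theta A^\alpha\int\psi q^* .$$
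Apply this also to $C-\psi$, with $C>\sup\psi$, and use assertion i. The inequality becomes a limit, which proves assertion iii. ∎

## Appendix C

**Proof of Proposition 3.** Let $B$ be a closed ball whose interior contains the support of $\rho$, and fix an integer $k>s+n$. We first show that the functions $\phi(\cdot-c)$, with $c\notin B$, span a dense subspace of $C^k(B)$.

Suppose that a continuous linear functional annihilates all of them. Apply the Laplacian repeatedly in $c$, using
$$\Delta\|x\|^\gamma=\gamma(\gamma+n-2)\|x\|^{\gamma-2}.$$
For $\gamma=\beta-2j$, the factor $\gamma+n-2=s-2j-2$ never vanishes. The value $\gamma=0$ occurs only for the logarithmic kernels. In that case $n$ is odd, and we use $\Delta\log\|x\|=(n-2)\|x\|^{-2}$ instead.

Thus the functional annihilates $\|x-c\|^{\beta-2j}$ for all large $j$. By polynomial approximation in the variable $\|x-c\|^{-2}$, it annihilates every smooth function of $\|x-c\|$. Apply this to $\exp(it(\|c\|-\|x-c\|))$, and let $c$ tend to infinity along a ray. The functional annihilates every exponential $e^{i\xi\cdot x}$, and hence is zero.

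Given $\delta>0$, we can therefore write $f=y_0+f_1$ on the support of $\rho$. Here $y_0$ is a fixed network, and $f_1$ is smooth, supported in $B$, and has $C^k$ norm at most $\delta$.

By lemma 1, $f_1=\phi*Lf_1$, and $|Lf_1(x)|\le C\delta(1+\|x\|)^{-n-s}$. Splitting $Lf_1$ into dyadic shells and using lemma 2 and equation A.4, we obtain $\|f_1\|_*\le C\delta$. Since $\|y_0\|_*=0$ and $\delta$ is arbitrary, $\|f\|_*=0$. ∎

**Proof of Proposition 5.** If $\Lambda$ is a multiple of a lattice with a rational basis, then a dilate of $\Lambda$ contains $\mathbb Z^n$ and defines a pattern. With equal weights, its value is the stated sum. Such lattices are dense, and the sum depends continuously on the basis. This proves the upper bound.

For the lower bound we use the rank and trace argument of Welch (1974); see also Hinrichs, Krieg, Novak, and Vybíral (2022) for related methods in integration. Shrinking a pattern by an integer factor and repeating it leaves its value unchanged. We may therefore let $N\to\infty$ with $\theta(\Gamma)$ fixed.

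Fix $v>1$. Let $S$ be the set of integer points in the ball of radius $R=(vN/V_n)^{1/n}$ about the origin, so that $|S|/N\to v$. The Hermitian matrix $(\hat w(m-m'))_{m,m'\in S}$ has unit diagonal and rank at most $N$. Its squared Frobenius norm is therefore at least $|S|^2/N$. If $p(m)$ counts the ordered pairs in $S$ with difference $m$, then
$$\sum_{m\ne0}p(m)|\hat w(m)|^2\ge|S|\big(|S|/N-1\big).$$

Now $p(m)=0$ for $\|m\|>2R$. Otherwise $p(m)=|S|\big(\lambda(\|m\|/2R)+o(1)\big)$, uniformly in $m$. The left side is thus at most
$$|S|\,(4\pi R)^{2s}(\kappa+o(1))\,N^{-2r}\theta(\Gamma).$$
It follows that
$$\theta(\Gamma)\ge\frac{(v-1)(V_n/v)^{2r}}{(4\pi)^{2s}\kappa}.$$
The choice $v=2r/(2r-1)$ gives the stated bound.

For $n=2$ and $s=4$, we have
$$\lambda(t)=\frac4\pi\int_t^1\sqrt{1-u^2}\,du\le\frac{8\sqrt2}{3\pi}(1-t)^{3/2}.$$
Hence $\kappa\le\frac{8\sqrt2}{3\pi}(16/19)^8(3/19)^{3/2}<0.0191$, and
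$$(2\pi)^8\theta\ge\frac{27\pi^4}{65536\,\kappa}>2.1 .$$
The hexagonal lattice gives
$$(2\pi)^8\theta\le\frac9{16}\sum_{(j,k)\ne(0,0)}(j^2+jk+k^2)^{-4}=3.433\ldots\qquad∎$$

**Proof of Proposition 6.** After multiplying $f$ by a cutoff, we have $f=\phi*g$ on $\Omega$, with $g$ continuous and compactly supported. Write $|v|_P^2=P^{-1}\sum_pv(x^p)^2$. All the estimates below hold with probability tending to one.

Divide $\Omega$ into congruent cubes $Q$ of side $\ell$, with $\ell^n$ comparable to $(\log P)^2/P$. On each cube, take an $L^2(\rho)$-orthonormal basis of the polynomials of degree less than $J$. Its elements are bounded by $C\ell^{-n/2}$.

By Bernstein's inequality, an entry of the empirical Gram matrix differs from its mean by more than $(\log P)^{-1/4}$ with probability at most $2\exp(-(\log P)^{3/2}/C)$. A union bound gives $|v|_P=(1+o(1))\|v\|_\rho$, uniformly over the piecewise polynomials of degree less than $J$.

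For every $c\in\mathbb R^n$, the function $\phi(\cdot-c)$ differs on $Q$ from such a polynomial by at most
$$C\ell^\beta\big(1+\operatorname{dist}(c,Q)/\ell\big)^{\beta-J}.$$
For distant cubes this is Taylor's formula. For nearby cubes it follows because $\phi(x)-\ell^\beta\phi(x/\ell)$ is zero or a polynomial of degree $\beta$.

These bounds define a piecewise constant function whose $\rho$-norm, and hence whose empirical norm, is at most $C\ell^{\beta+n/2}$. The corresponding bound for $f$ is $C\ell^s$. Our assumption on $b$ implies $\ell^s=o(M^{-r})$ and $M\ell^{2\beta+n}=o(1/P)$. Since $\sum|w_i|\le\sqrt M\|w\|$, we obtain, uniformly in $(w,c)$,
$$\big|\,|f-y|_P-\|f-y\|_\rho\big|\le o(1)\big(\|f-y\|_\rho+P^{-1/2}\|w\|+M^{-r}\big). \tag{C.1}$$

Since $E(0,0)\le CP$, every global minimizer lies in the set $\mathcal K=\{\|w\|\le P,\ \|c\|\le P\}$ for large $P$. On $\mathcal K$, the restriction of the network to $\Omega$ depends on the parameters with a Lipschitz constant that is polynomial in $P$. These networks therefore have a uniform $P^{-2}$-net with at most $\exp(CM\log P)$ elements.

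Conditioning on the inputs and applying the Gaussian tail bound on this net gives, uniformly on $\mathcal K$,
$$\Big|\frac1P\sum_p\zeta^p\,(f-y)(x^p)\Big|\le C\sqrt{\frac{M\log P}{P}}\ |f-y|_P+\frac CP. \tag{C.2}$$
Because $b>\alpha$, we have $M\log P/P=o(M^{-2r})$. Put
$$G(w,c)=\|f-y\|_\rho^2+\frac{\epsilon}{P}\big(\|w\|^2+\|c\|^2\big).$$
Equations C.1 and C.2 show that, uniformly on $\mathcal K$,
$$\frac1P\Big(E(w,c)-\sum_p(\zeta^p)^2\Big)=G(w,c)+o(1)\big(G(w,c)+M^{-2r}\big). \tag{C.3}$$

Fix $\delta>0$. The proof of proposition 4 constructs networks whose squared error is at most $(\theta A^\alpha+\delta)M^{-2r}$ for large $M$. In the present case the remainder in step 2 is the potential of a single compactly supported function, whose $L^1$ norm can be made as small as required. By lemmas 2 and 4, these networks have bounded centers and bounded $\sum|w_i|$. We give any unused units zero weight and center. The penalty in $G$ is then $O(M/P)=o(M^{-2r})$.

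Comparing a global minimizer with these networks in equation C.3 gives
$$M^{2r}\|f-y_M\|_\rho^2\le\theta A^\alpha+2\delta$$
with probability tending to one. Proposition 1(i) supplies the opposite inequality, and assertion i follows.

If $A>0$, proposition 1(ii) implies that, for every weak neighborhood of $q^*dx$, there is $\delta>0$ such that all sufficiently large networks satisfying the last inequality have their center measure in that neighborhood. This proves assertion ii. ∎
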